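# Pinning of a tilted line by many columnar defects: a short proof of the infinite-rank BBP transition, with two corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the zero temperature O'Connell–Yor polymer with $N$ columnar defects, whose strengths have a limiting density with a power-law upper edge and no outliers. Krajenbrink, Le Doussal and O'Connell found a localization transition in this model. We prove it from the classical finite $N$ determinant by one exact change of variables and one elementary inequality, on contours that depend neither on the columns nor on the phase. This gives the ground state energy, the condensation of the occupation length, and Tracy–Widom fluctuations in the delocalized phase. The two new distributions proposed by these authors, for the localized phase and for the localized side of the critical region, do not hold under their assumptions, and we give counterexamples. Under explicit spacing conditions, satisfied by quantiles of a compactly supported density, the correct limits are a Gaussian (or finite GUE) law and a shifted Tracy–Widom law. For arbitrary columns, we describe all possible limits of the energy under its finite $N$ normalization.

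## I. Introduction

### A. Motivation and earlier work

A vortex line forced to cross an array of columnar defects faces two competing effects. It gains energy by following the strongest column, and it also gains energy by wandering through the point disorder. The O'Connell–Yor polymer [2] is a solvable model of this competition. With one strong column it undergoes the Baik–Ben Arous–Péché (BBP) transition [3,4].

Krajenbrink, Le Doussal and O'Connell [1] extended this to a continuous distribution of column strengths. We take this infinite-rank transition, Section III of [1], as their main theorem. Its derivation there is a formal saddle point expansion, carried out once for each phase.

The rigorous results on the associated random matrix, the deformed GUE, also treat the regimes separately.

- Tracy–Widom fluctuations were obtained by steepest descent by Shcherbina [5], Capitaine and Péché [6] and Johansson [7]. Neuschel and Venker [8] obtained the Airy kernel for general configurations with a bounded fifth inverse moment.
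- Claeys, Neuschel and Venker [9] found a shifted Airy kernel in the critical region, for a density with an interior zero of order larger than two.
- Lee and Schnelli [10] studied the localized phase, including eigenvector localization, through a local law. Gaussian fluctuations in this phase are mentioned in [6, Remark 1.1].
- Variational formulas for the energy in a related lattice model are proved in [11].

Several of these works go beyond our setting, to interior edges, several times or non-Gaussian matrices. For the largest eigenvalue of the deformed GUE, we show that one estimate covers all regimes. After an exact rescaling, the integrand is a product of Weierstrass factors, and each factor is monotone in modulus along the rays through the non-real fifth roots of unity. Dominated convergence then applies directly. There is no separation of the contours into a saddle region and a remainder, no Taylor error to control along them, no study of a free convolution and no local law.

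Some ingredients are borrowed. Centering at the finite $N$ saddle point appears in [6,8,12]. Differentiating the phase along rays is standard [3,7,13]. Kernels built from infinite products appear in [13, Remark 2] and [14–16], and our parameter space is modelled on that of Olshanski and Vershik [17]. What we add is the bound of Lemma 3, which is uniform over all configurations, and the proof that results from it.

### B. Model, observables and main result

#### 1. The model

Fix a length $x>0$, column strengths $a_1,\dots,a_N$, and independent standard Brownian motions $B_j$. A path is a sequence $0=x_0\le x_1\le\dots\le x_N=x$, with occupation lengths $\ell_j=x_j-x_{j-1}$. Minus the ground state energy is

$$
\lambda=\max_{\text{paths}}\ \sum_{j=1}^N\big[a_j\ell_j-B_j(x_j)+B_j(x_{j-1})\big].
$$

We write $\ell^0_j$ for the occupation lengths of an optimal path. The strengths are deterministic and may depend on $N$.

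#### 2. Connection to random matrices

We use two published identities, both exact at finite $N$.

First, $\lambda$ has the law of the largest eigenvalue of $x\,\mathrm{diag}(a_j)+\sqrt x\,V$, where $V$ is Hermitian with density proportional to $e^{-\mathrm{Tr}V^2/2}$ [18–21]. This law is symmetric in the $a_j$. From now on we label the columns by strength, $a_1\ge\dots\ge a_N$, whatever their order in space.

Second, the eigenvalues of this matrix form a determinantal process [22], [23, Proposition 2.3]. With $\Psi(z)=e^{xz^2/2}\prod_j(z-a_j)$, its kernel is

$$
K_N(v,v')=\int_0^\infty H_N(v+t)J_N(v'+t)\,dt,
$$

$$
H_N(v)=\oint\frac{dz}{2\pi i}\frac{e^{vz}}{\Psi(z)},\qquad
J_N(v)=\int\frac{dz}{2\pi i}\,e^{-vz}\Psi(z).\tag{1}
$$

The first contour encircles the $a_j$ counterclockwise, and the second is an upward vertical line. In particular $\mathbb P(\lambda\le s)=\mathrm{Det}(I-K_N)_{L^2(s,\infty)}$. All determinants are understood as Fredholm series.

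#### 3. Statement of the result

As in [1], we assume that as $N\to\infty$

$$
\frac xN\to\theta\in(0,\infty),\qquad
\frac1N\sum_j\delta_{a_j}\to\rho(a)\,da\ \text{ weakly},\qquad a_1\le a_e. \tag{2}
$$

The probability density $\rho$ vanishes above $a_e$, and $\rho(a)\sim A(a_e-a)^{2k+1/2}$ as $a\uparrow a_e$, with $A>0$. Put $\beta=2k+3/2$ and

$$
g_p(z)=\int\frac{\rho(a)\,da}{(z-a)^p},\qquad
\theta_c=g_2(a_e),\qquad
\mu(\theta)=\min_{z\ge a_e}\,[\theta z+g_1(z)].
$$

Thus $\theta_c$ is finite exactly when $k>1/4$. For $\theta<\theta_c$ the minimizer $z^*$ exceeds $a_e$ and solves $g_2(z^*)=\theta$. For $\theta\ge\theta_c$ it is $z^*=a_e$, and $\mu$ equals $\mu_e(\theta):=\theta a_e+g_1(a_e)$.

The finite $N$ counterparts are

$$
S_p(z)=\sum_j\frac1{(z-a_j)^p},\qquad m=\min_{z>a_1}\,[xz+S_1(z)].
$$

We write $\Rightarrow$ for convergence in law, $\chi_2$ for a GUE Tracy–Widom variable [24], and $\xi_r$ for the largest eigenvalue of $V$ in dimension $r$. In particular $\xi_1$ is a standard Gaussian.

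**Theorem 1.** *Assume (2).*

**(a) Energy and occupation.** *In probability, $\lambda/N\to\mu(\theta)$ and, weakly,*

$$
\frac1N\sum_j\ell_j^0\,\delta_{a_j}\ \to\ \frac{\rho(a)\,da}{(z^*-a)^2}+(\theta-\theta_c)_+\,\delta_{a_e}.\tag{3}
$$

*So a localized phase exists if and only if $k>1/4$. As $\theta\uparrow\theta_c$,*

$$
\mu_e(\theta)-\mu(\theta)\sim
\begin{cases}(\theta_c-\theta)^2/(4g_3(a_e)), & k>3/4,\\[2pt]
\mathrm{const}\cdot(\theta_c-\theta)^{\frac{4k+1}{4k-1}}, & 1/4<k<3/4.\end{cases}\tag{4}
$$

**(b) Delocalized phase.** *If $\theta<\theta_c$, then $(\lambda-m)/(Ng_3(z^*))^{1/3}\Rightarrow\chi_2$. One may replace $m$ by $N\mu(x/N)$ under the rate assumption of [1], understood locally uniformly in $\mathrm{Re}\,z>a_e$:*

$$
\sum_j\log(z-a_j)=N\int\rho(a)\log(z-a)\,da+o(N^{1/3}).\tag{5}
$$

**(c) Localized phase.** *Let $\theta>\theta_c$. Suppose that, for a fixed $r\ge1$,*

$$
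a_1=\dots=a_r,\qquad \sqrt N(a_1-a_{r+1})\to\infty,\qquad
\frac1N\sum_{j>r}\frac1{(a_1-a_j)^2}\to\theta_c.\tag{6}
$$

*Then*

$$
\frac{\lambda-xa_1-\sum_{j>r}(a_1-a_j)^{-1}}{\sqrt{N(\theta-\theta_c)}}\Rightarrow\xi_r .
$$

**(d) Critical region.** *Let $k>3/4$, $\sigma_0=(Ng_3(a_e))^{1/3}$ and $x=N\theta_c+2\tau\sigma_0^2$, with $\tau\in\mathbb R$ fixed. Suppose that*

$$
N^{1/3}(a_e-a_1)\to\infty,\qquad S_p(a_e)=Ng_p(a_e)+o(N^{p/3})\quad(p=1,2,3).\tag{7}
$$

*Then $(\lambda-N\mu_e(x/N))/\sigma_0\Rightarrow\chi_2-\tau^2$.*

Parts (a) and (b) are the statements of [1], under the hypotheses made there. Part (d) agrees with [1] for $\tau\le0$, our $\tau$ being their $\tilde\tau$.

**Part (c), and part (d) for $\tau>0$, differ from [1]. The formulas given there are false, as Section III D shows.** That section also checks (6) and (7) for quantiles of a compactly supported $\rho$. Conditions of this kind cannot simply be dropped: (2) and (5) do not detect the positions of a few columns, whereas the limit law does. Without any such condition, Theorem 2 and Appendix A give tightness and all possible limits.

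Section II contains the estimate, and Section III deduces Theorem 1. Section IV recovers the transition for one defect. Appendix B treats the critical region for $1/4<k\le3/4$, which [1] left open, for quantile configurations. We do not address the other topics of [1], namely the fluctuations of the occupation length, many lines and positive temperature.

## II. Single line, arbitrary columnar defects

### A. One kernel for all phases

In this section $N$, $x$ and the $a_j$ are arbitrary. Let $z_N>a_1$ be the minimizer defining $m$, that is, the unique solution of $S_2(z_N)=x$. Set

$$
\sigma=S_3(z_N)^{1/3},\qquad c_j=\frac1{\sigma(z_N-a_j)}\quad(j\le N),\qquad c_j=0\quad(j>N).\tag{8}
$$

Then $\sum c_j^3=1$. Also $\sigma\le\sqrt x$, because the $\ell^3$ norm is at most the $\ell^2$ norm. The sequence $c$ belongs to

$$
\mathcal C=\Big\{c_1\ge c_2\ge\dots\ge0:\ \sum_jc_j^3\le1\Big\},
$$

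which is compact for coordinatewise convergence. For any $c\in\mathcal C$, define

$$
\Phi_c(w)=e^{\gamma w^3/3}\prod_jE(c_jw),\qquad E(u)=(1+u)e^{-u+u^2/2},\qquad\gamma=1-\sum_jc_j^3 .
$$

Since $E(u)=1+O(u^3)$, this function is entire. Its zeros are the points $-1/c_j\le-1$ with $c_j>0$.

Let $\Gamma(\alpha)$ be the upward polygonal contour through $\infty e^{-i\alpha}$, $\frac12e^{-i\alpha}$, $\frac12e^{i\alpha}$, $\infty e^{i\alpha}$. Take $\Gamma_H=\Gamma(4\pi/5)$ and $\Gamma_J=\Gamma(2\pi/5)$, and put

$$
H_c(v)=\int_{\Gamma_H}\frac{dw}{2\pi i}\frac{e^{vw}}{\Phi_c(w)},\qquad
J_c(v)=\int_{\Gamma_J}\frac{dw}{2\pi i}\,e^{-vw}\Phi_c(w),
$$

$$
K_c(v,v')=\int_0^\infty H_c(v+t)J_c(v'+t)\,dt,\qquad F_c(s)=\mathrm{Det}(I-K_c)_{L^2(s,\infty)}.
$$

**Theorem 2.**

1. *For every $N$, $x$ and $(a_j)$, with $c$ given by (8), $\mathbb P(\lambda\le m+\sigma s)=F_c(s)$.*
2. *$F_c(s)$ is continuous on $\mathcal C\times\mathbb R$. For $s\ge0$, $|1-F_c(s)|\le Ce^{-2s/7}$ with an absolute constant $C$.*
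3. *Along any sequence of models with $c_1\to0$, $(\lambda-m)/\sigma\Rightarrow\chi_2$.*

### B. The bound on the rays

**Lemma 3.** *For all $c\in\mathcal C$ and $t\ge0$,*

$$
|\Phi_c(te^{\pm2\pi i/5})|\le e^{-\frac{t^3}{10(1+t)}},\qquad
|\Phi_c(te^{\pm4\pi i/5})|^{-1}\le e^{-\frac{t^3}{10(1+t)}}.
$$

*Moreover $|\log\Phi_c(w)|\le1$ for $|w|\le1/2$.*

*Proof.* We have $E'(u)/E(u)=u^2/(1+u)$, so

$$
\frac{d}{dt}\log|E(te^{i\alpha})|=t^2\,\frac{\cos3\alpha+t\cos2\alpha}{|1+te^{i\alpha}|^2}.
$$

For our four angles $5\alpha\in2\pi\mathbb Z$, hence $\cos3\alpha=\cos2\alpha$. Since $|1+te^{i\alpha}|\le1+t$,

$$
\frac{\log|E(te^{i\alpha})|}{\cos2\alpha}\ge\int_0^t\frac{y^2\,dy}{1+y}\ge\frac{t^3}{3(1+t)}.
$$

Apply this at $c_jt$, use $c_j\le1$, and sum over $j$:

$$
\frac{\log|\Phi_c(te^{i\alpha})|}{\cos2\alpha}\ge\frac{\gamma t^3}3+\sum_j\frac{c_j^3t^3}{3(1+t)}\ge\frac{t^3}{3(1+t)}.
$$

Now $\cos2\alpha<-3/10$ for $\alpha=\pm2\pi/5$, and $\cos2\alpha>3/10$ for $\alpha=\pm4\pi/5$. This gives the two bounds. The last claim follows from $|\log E(u)|\le\frac23|u|^3$ for $|u|\le1/2$. ∎

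### C. Proof of Theorem 2

*Part 1.* By (8), $\sum c_j^2=x/\sigma^2$ and $\sum c_j=S_1(z_N)/\sigma$. Therefore, with no error term,

$$
\Psi(z_N+w/\sigma)=\Psi(z_N)\,e^{mw/\sigma}\,\Phi_c(w).\tag{9}
$$

Substitute $z=z_N+w/\sigma$ in (1). At fixed $N$, the function $\Phi_c$ is $e^{xw^2/(2\sigma^2)}$ times a polynomial and the exponential of a linear function. The Gaussian factor lets us open the loop into $\Gamma_H$, since $\mathrm{Re}\,w^2\ge\frac3{10}|w|^2$ for $|\arg(-w)|\le\pi/5$. It also lets us bend the vertical line into $\Gamma_J$, since $\mathrm{Re}\,w^2\le-\frac12|w|^2$ far out between the two. We obtain

$$
\sigma K_N(m+\sigma v,m+\sigma v')=e^{\sigma z_N(v-v')}K_c(v,v').
$$

The exponential factor cancels in every determinant.

*Part 2.* Write

$$
\Phi_c(w)=e^{w^3/3}\prod_jE(c_jw)\,e^{-c_j^3w^3/3}.
$$

Since $c_j\le j^{-1/3}$, the $j$-th factor is $1+O(j^{-4/3})$, uniformly for $c\in\mathcal C$ and bounded $w$. Hence $\Phi_c(w)$ is continuous in $c$.

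We have $\mathrm{Re}\,w\ge1/7$ on $\Gamma_J$ and $\mathrm{Re}\,w\le-1/7$ on $\Gamma_H$. For $v\ge s$, the factor $e^{\pm vw}$ in either integral is thus at most $e^{-(v-s)/7}e^{|s||w|}$ in modulus. Lemma 3 bounds the other factor by a fixed function with Gaussian decay. So $H_c$ and $J_c$ are continuous in $(c,v)$ and are $O(e^{-v/7})$ on $[s,\infty)$, uniformly in $c$. It follows that $K_c(v,v')$ is continuous in $(c,v,v')$, and

$$
|K_c(v,v')|\le C_s\,e^{-(v+v')/7}\qquad(v,v'\ge s,\ c\in\mathcal C).\tag{10}
$$

By Hadamard's inequality, the integrand in the $n$-th term of the Fredholm series is at most

$$
\frac{n^{n/2}C_s^n}{n!}\,e^{-2(v_1+\dots+v_n)/7}.
$$

Dominated convergence gives the continuity. For $s\ge0$ we may use the constant $C_0$. Integrating and summing over $n\ge1$ then gives the tail bound.

*Part 3.* If $c_1\to0$, then $c\to0$ in $\mathcal C$. Since $\Phi_0(w)=e^{w^3/3}$, both $J_0$ and (after $w\to-w$) $H_0$ are the standard contour integral for $\mathrm{Ai}$. Thus $K_0$ is the Airy kernel, and $F_0$ is the distribution function of $\chi_2$. ∎

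## III. Single line, many columnar defects

We now prove Theorem 1. No contour integral is needed any more. By (2), $S_p/N\to g_p$ pointwise on $(a_e,\infty)$. These functions are monotone and vanish at infinity, so the convergence is uniform on $[a_e+\varepsilon,\infty)$ for every $\varepsilon>0$. The symbols $o_P$ and $O_P$ denote orders in probability.

### A. Ground state energy

*Upper bound.* Combine the tail bound in Theorem 2 with $\sigma\le\sqrt x$. For any strengths, with $x=O(N)$, and any $z>a_1$,

$$
\lambda\le xz+S_1(z)+o_P(N).\tag{11}
$$

Taking a fixed $z>z^*$ arbitrarily close to $z^*$ gives $\lambda/N\le\mu(\theta)+o_P(1)$.

*Lower bound.* Replace $a_j$ by $\tilde a_j=\min(a_j,a_e-\varepsilon)$, and mark the new quantities by a tilde. Clearly $\lambda\ge\tilde\lambda$. The number $n$ of columns of maximal strength now tends to infinity, so $\tilde c_1\le n^{-1/3}\to0$. By Theorem 2, $\tilde\lambda=\tilde m+O_P(\sqrt N)$.

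The point $z=\tilde z_N+2\varepsilon$ satisfies $z\ge a_e+\varepsilon$ and $z-a_j\ge\tilde z_N-\tilde a_j$. Hence

$$
\tilde m\ge xz+S_1(z)-2\varepsilon x\ge N\mu(x/N)-2\varepsilon x-o(N).
$$

The function $\mu$ is concave, hence continuous. Letting $\varepsilon\to0$ proves $\lambda/N\to\mu(\theta)$.

*Critical exponents.* This is the deterministic calculation of [1]. For $\theta<\theta_c$ we have $\mu'(\theta)=z^*$, and so

$$
\theta_c-\theta=2\int_0^{z^*-a_e}g_3(a_e+y)\,dy,\qquad
\mu_e(\theta)-\mu(\theta)=\int_\theta^{\theta_c}(z^*(\theta')-a_e)\,d\theta'.
$$

If $\beta>3$, then $g_3(a_e)$ is finite and $z^*-a_e\sim(\theta_c-\theta)/(2g_3(a_e))$. If $2<\beta<3$, then

$$
g_3(a_e+y)\sim Ay^{\beta-3}\int_0^\infty\frac{b^{\beta-1}\,db}{(1+b)^3}\qquad(y\downarrow0),
$$

so $z^*-a_e\sim\mathrm{const}\cdot(\theta_c-\theta)^{1/(\beta-2)}$. Integrating gives (4).

### B. Occupation length

Let $f$ be bounded and $L$-Lipschitz, and put $h(a)=f(a_e)-f(a)$. For $|t|L\le1/2$, consider the strengths $a_j-th(a_j)$, which are still at most $a_e$. Evaluate the new energy on the old optimal path, and apply (11) to the new model. For every fixed $z>z^*$,

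$$
\frac\lambda N-\frac tN\sum_jh(a_j)\ell_j^0\le\theta z+\int\frac{\rho(a)\,da}{z-a+th(a)}+o_P(1).
$$

We may let $z\downarrow z^*$ by monotone convergence. Since $|h(a)|\le L(z^*-a)$, the right side is then at most

$$
\mu(\theta)-t\int\frac{h(a)\rho(a)\,da}{(z^*-a)^2}+2t^2L^2g_1(z^*)+o_P(1).
$$

Use $\lambda/N\to\mu(\theta)$, and take $t$ small of either sign. We find, in probability,

$$
\frac1N\sum_jh(a_j)\ell_j^0\to\int\frac{h(a)\rho(a)\,da}{(z^*-a)^2}.
$$

Finally $\sum_j\ell^0_j=x$ and $\theta-g_2(z^*)=(\theta-\theta_c)_+$. This gives (3) tested against $f$, and completes part (a).

### C. Fluctuations of the ground state energy

By Theorem 2, it suffices in each phase to compute $m$, $\sigma$ and the limit of $c$.

#### 1. Delocalized phase

Since $g_2$ is strictly decreasing and $z^*>a_e$, we have $z_N\to z^*$. Hence $\sigma^3\sim Ng_3(z^*)$ and $c_1=O(N^{-1/3})$, which gives the Tracy–Widom limit.

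Under (5), Cauchy's formula gives $S_1=Ng_1+o(N^{1/3})$ uniformly near $z^*$. The minima defining $m$ and $\mu(x/N)$ are both attained there for large $N$. Thus $m=N\mu(x/N)+o(N^{1/3})$, which proves (b).

#### 2. Localized phase

Put $X=N(\theta-\theta_c)$, $d_j=a_1-a_j$ and $y=z_N-a_1>0$. The equation for $z_N$ reads

$$
\frac r{y^2}=x-\sum_{j>r}\frac1{(d_j+y)^2}.
$$

By (6) the right side is at least $X(1+o(1))$, so $y=O(N^{-1/2})=o(d_{r+1})$. Therefore $d_j+y\sim d_j$ uniformly in $j>r$, and the same equation gives $y\sim\sqrt{r/X}$.

The columns $j>r$ contribute at most $x/d_{r+1}=o(N^{3/2})$ to $\sigma^3$. Hence

$$
\sigma\sim r^{-1/6}\sqrt X,\qquad c\to c^{(r)}:=(\underbrace{r^{-1/3},\dots,r^{-1/3}}_{r},0,0,\dots),
$$

$$
m-xa_1-\sum_{j>r}\frac1{d_j}=\frac ry+y\Big(x-\sum_{j>r}\frac1{d_j(d_j+y)}\Big)=2\sqrt{rX}+o(\sqrt N).
$$

To identify the limit, apply Theorem 2 to $r$ columns of zero strength with $x=1$. This shows that $F_{c^{(r)}}$ is the distribution function of $r^{1/6}(\xi_r-2\sqrt r)$. Part (c) follows.

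#### 3. Critical region

Let $z=a_e+u/\sigma_0$, with $u$ in a bounded interval. By the first condition in (7), $z-a_j\sim a_e-a_j$ uniformly in $j$ and $u$. Hence $S_3(z)\sim\sigma_0^3$. Integrate twice from $a_e$, using $S_2'=-2S_3$, $S_1'=-S_2$ and (7):

$$
x-S_2(z)=\sigma_0^2\,(2\tau+2u+o(1)),
$$

$$
xz+S_1(z)=N\mu_e(x/N)+\sigma_0\,(2\tau u+u^2+o(1)).
$$

So $z_N$ corresponds to $u=-\tau+o(1)$. It follows that $\sigma\sim\sigma_0$, that $c_1\to0$, and that $m=N\mu_e(x/N)-\tau^2\sigma_0+o(\sigma_0)$. This proves (d), and Theorem 1. ∎

### D. Quantile configurations and the two corrections

Let $\rho$ have compact support, and for $0<t\le1$ put

$$
q(t)=\inf\Big\{d\ge0:\int_{a_e-d}^{a_e}\rho(a)\,da\ge t\Big\}.
$$

Then $q(t)\sim(\beta t/A)^{1/\beta}$ as $t\to0$. For fixed $r\ge0$, let $Q_r$ be the configuration with $r$ columns of strength $a_e$ and further strengths $a_e-q(j/N)$, $1\le j\le N-r$.

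Each $Q_r$ satisfies the assumptions on the strengths in (2). It satisfies (5) with error $O(1)$, because $t\mapsto\log(z-a_e+q(t))$ has bounded variation. Comparing a monotone sum with its integral also gives

$$
\sum_{j\le N-r}q(j/N)^{-p}=Ng_p(a_e)+O(N^{p/\beta})\qquad(0<p<\beta).\tag{12}
$$

The conditions of Theorem 1 now follow.

- If $k>3/4$, then $Q_0$ satisfies (7).
- If $k>1/4$ and $r\ge1$, then $Q_r$ satisfies (6). The centering in (c) is $N\mu_e(x/N)+o(\sqrt N)$.
- If $k>1/4$, then $Q_0$ satisfies (6) with multiplicity one. Indeed, for some $\delta>0$ and all large $N$, we have $q(j/N)-q(1/N)\ge\delta q(j/N)$ for all $j\ge2$. This gives the gap condition, and the sum converges by domination with $\delta^{-2}q(t)^{-2}$.

**The localized phase.** For $x=\theta N$, Ref. [1] asserts that $(\lambda-N\mu)/\sqrt{N(\theta-\theta_c)}\Rightarrow\sqrt2\,\omega$, where

$$
\mathbb P(\omega\le s)=\mathrm{Det}(I-\mathcal T)_{L^2(s,\infty)},\qquad
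\mathcal T(v,v')=\frac1\pi\int_0^\infty e^{-(v+t)^2-(v'+t)^2}dt.
$$

For $Q_r$ with $r\ge1$, the limit is $\xi_r$. It depends on $r$, so no single law can hold under (2) and (5).

In fact the asserted law fails for every $Q_r$. For a positive operator whose trace tends to zero, one minus the determinant is equivalent to the trace. Hence $\mathbb P(\sqrt2\,\omega>s)=O(e^{-s^2})$, whereas $\xi_r\ge V_{11}$ has at least a standard Gaussian tail. A change of centering cannot remove this discrepancy, so $Q_0$ is a counterexample too.

**The critical region.** For $\tau>0$, Ref. [1] asserts that the limit in (d) is governed by the kernel

$$
e^{4\tau^3/3}\int_0^\infty e^{\tau(v+v'+2t)}\,\mathrm{Ai}(v+t+\tau^2)\,\mathrm{Ai}(v'+t+\tau^2)\,dt .
$$

For $Q_0$ the limit is $\chi_2-\tau^2$, whose kernel is the same expression without the exponentials. Both kernels are positive, and the ratio of their traces on $(s,\infty)$ is at least $e^{2\tau s}$. The right tails therefore differ.

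Both errors come from one sign. The quadratic terms in the exponents of $H_N$ and $J_N$ are opposite, and the reflection $w\to-w$ leaves them so. In [1] the two functions are given the same limit. That is valid only when the quadratic term vanishes, as it does at $z_N$.

## IV. Single line, one columnar defect

Theorem 2 also contains the rank one transition [3,4]. Let $a_1=a>0$, let all other strengths vanish, and let $x/N\to\theta$.

If $\theta<a^{-2}$, then $z_N\to\theta^{-1/2}>a$. Hence $c_1\to0$, $m=2\sqrt{Nx}+O(1)$ and $\sigma\sim\sqrt x\,N^{-1/6}$. The fluctuations are Tracy–Widom.

If $\theta>a^{-2}$, then (6) holds with $r=1$ and $\theta_c=a^{-2}$. The proof of (c) used no other property of the strengths. Thus $(\lambda-xa-N/a)/\sqrt{N(\theta-a^{-2})}\Rightarrow\xi_1$.

In the critical region, use Brownian scaling to set $x=N$, and let $a=1+bN^{-1/3}$. Let $u>b$ be the solution of $2u=(u-b)^{-2}$, and put

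$$
\kappa^3=1+(u-b)^{-3},\qquad \nu=u^2+(u-b)^{-1}.
$$

The equation $S_2(z_N)=x$ gives $z_N=1+(u+o(1))N^{-1/3}$. Consequently

$$
\sigma\sim\kappa N^{1/3},\qquad m=2N+(\nu+o(1))N^{1/3},\qquad c\to c^*=\Big(\frac1{\kappa(u-b)},0,0,\dots\Big).
$$

For $\Psi_b(y)=(y-b)e^{y^3/3}$, expanding the cube gives

$$
\Psi_b(u+w/\kappa)=\Psi_b(u)\,e^{\nu w/\kappa}\,\Phi_{c^*}(w).
$$

This has the form (9), so we can undo the change of variables. The limit law of $(\lambda-2N)/N^{1/3}$ is given by (1) with $\Psi_b$ in place of $\Psi$, on Airy contours passing to the right of $b$. This is the BBP kernel.

## V. Conclusion

After centering and scaling, the law of the ground state energy depends only on the unit vector $c\in\ell^3$ of (8). One inequality makes this dependence continuous on a compact set. The phases correspond to different limits of $c$. The law is Tracy–Widom when no column keeps a finite share of $\sum c_j^3$, Gaussian when one column takes all of it, and BBP when one column takes a part. The argument requires all the strengths to lie on one side of the saddle point, so it does not apply as it stands to interior edges of the spectrum.

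## Appendix A: All possible limits

This appendix is not needed for Theorem 1.

**Proposition 4.** *Every $F_c$, $c\in\mathcal C$, is a continuous distribution function. The variables $(\lambda-m)/\sigma$, over all $N$, $x$ and $(a_j)$, form a tight family. Their limit laws are exactly the $F_c$.*

*Proof.* Finitely supported sequences with $\sum c_j^3=1$ are dense in $\mathcal C$: truncate, then append many small equal entries. Each of them comes from a model, namely $a_j=-1/c_j$ for $c_j>0$ and $x=\sum c_j^2$. By Theorem 2 and compactness, it only remains to prove $F_c(-\infty)=0$.

For a finite model, $F_c$ is nondecreasing and log-concave. Indeed, the largest eigenvalue is convex in $V$, and marginals of log-concave functions are log-concave [25]. Both properties pass to limits. As $F_c(+\infty)=1$, either $F_c(-\infty)=0$ or $F_c\equiv1$.

Suppose that $F_c\equiv1$, and take finite models approaching $c$. Let $n_s$ count their rescaled eigenvalues above $s$. By (10), $\mathbb E\,n_s^2$ is bounded, so

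$$
(\mathbb E\,n_s)^2\le\mathbb P(n_s\ge1)\,\mathbb E\,n_s^2\to0.
$$

Hence $\int_s^\infty K_c(v,v)\,dv=0$ for all $s$. Differentiating twice gives $H_cJ_c\equiv0$. Both factors are entire by Lemma 3, so one of them vanishes identically.

Suppose $J_c\equiv0$. For $\mathrm{Re}\,w<0$,

$$
\int_{\Gamma_J}\frac{dz}{2\pi i}\frac{\Phi_c(z)}{z-w}=\int_0^\infty e^{vw}J_c(v)\,dv=0 .
$$

So this Cauchy integral vanishes to the left of $\Gamma_J$. By the jump relation it equals $-\Phi_c(w)$ to the right. It tends to zero as $w\to+\infty$, while $\Phi_c\ge1$ on the positive axis. This is a contradiction.

Suppose $H_c\equiv0$. The same argument identifies $1/\Phi_c$, to the left of $\Gamma_H$, with a Cauchy integral. It therefore has no poles, so $c=0$. But $H_0=\mathrm{Ai}\not\equiv0$. ∎

## Appendix B: The anomalous critical region

Take the configuration $Q_0$ with $1/4<k<3/4$, so that $2<\beta<3$. Put $\sigma_1=(AN/\beta)^{1/\beta}$ and $x=S_2(a_e)+\tau\sigma_1^2$, with $\tau\in\mathbb R$ fixed. By (12), $x=N\theta_c+O(N^{2/\beta})$.

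The numbers $\sigma_1q(j/N)$ converge to $j^{1/\beta}$, and are bounded below by a constant times $j^{1/\beta}$. By dominated convergence, locally uniformly in $u>-1$,

$$
\sigma_1^{-3}S_3(a_e+u/\sigma_1)\to R(u):=\sum_{j\ge1}(u+j^{1/\beta})^{-3}.
$$

Integrating gives $\sigma_1^{-2}[x-S_2(a_e+u/\sigma_1)]\to\tau+2\int_0^uR$. This limit increases from $-\infty$ to $+\infty$ on $(-1,\infty)$, because of the pole at $-1$ and because $\sum_jj^{-2/\beta}=\infty$. Let $u_\tau$ be its zero. Then $\sigma_1(z_N-a_e)\to u_\tau$, and

$$
\sigma\sim R(u_\tau)^{1/3}\sigma_1,\qquad c_j\to c_j(\tau):=\frac{R(u_\tau)^{-1/3}}{u_\tau+j^{1/\beta}}.
$$

By Theorem 2 and Proposition 4, $(\lambda-m)/\sigma$ converges to the law $F_{c(\tau)}$. The fluctuations are of order $N^{2/(4k+3)}$, between the orders $N^{1/3}$ and $N^{1/2}$ of the two phases.

At $k=3/4$, take $Q_0$ and $x=S_2(a_e)$, so that $z_N=a_e$. Then $\sigma^3\sim\frac A3N\log N$ and $c_1^3\sim1/\log N$. The fluctuations are Tracy–Widom, on the scale $(N\log N)^{1/3}$.
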